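# Exact Feature Subspace Recovery without Dual Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

RVFR is a defense for vertical federated learning that learns a feature subspace from partly poisoned data. Its central theorem states that a linear Robust AutoEncoder recovers this subspace exactly. The existing proof reduces the claim to the Outlier Pursuit theorem for Robust PCA, which is proved by solving an oracle problem and constructing a dual certificate. We replace the whole chain with a one-page proof that uses the singular value decomposition and the triangle and Cauchy–Schwarz inequalities. Any decomposition that alters a clean instance, or keeps a spurious direction, can be improved by an explicit modification. The proof also relaxes the condition on the poisoned fraction $\beta$ from $\frac{\beta}{1-\beta}\le\frac{9}{121\mu r}$ to $\frac{\beta}{1-\beta}<\frac{1}{\mu r}$, where $r$ is the rank and $\mu$ is the incoherence parameter. The constant $1$ is optimal. We also derive both feature recovery theorems of RVFR from a single inequality.

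## 1 Introduction

In Vertical Federated Learning (VFL), several agents describe the same instances through different features, and a server learns from their concatenated embeddings. A malicious agent can corrupt the embeddings it submits. The RVFR framework (Anonymous, n.d.) responds in two ways. It trains a Robust AutoEncoder to find the subspace containing the clean embeddings, and it uses that AutoEncoder to purify individual feature vectors.

The main guarantee, RVFR Theorem 2, says that in the linear case the first step finds the subspace exactly. Its proof in that paper is a reduction. The difficulty lies in RVFR Theorem 1, which is quoted from Xu et al. (2012). There, the true decomposition of the data is generally not a minimizer of the convex objective. Xu et al. therefore obtain a candidate from an auxiliary problem, construct a certificate of its optimality, and then show that all other minimizers share its column space. This raises two questions: *Can the subspace be read off from an arbitrary minimizer, without certifying any candidate? If so, how much poisoning does that argument allow?*

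In this paper, we answer both by comparing a minimizer with two explicit competitors. The first **restores the clean instances**, and it wins whenever one of them was altered. The second **shrinks a spurious direction**, and it wins whenever such a direction remains. Each comparison gives one end of the admissible range of the regularization parameter.

**Technical Contributions:**

- We prove RVFR Theorem 2 from first principles, together with the Robust PCA theorem on which it rests. The proof uses no oracle problem, subgradients or duality.
- The same proof improves the constant $9/121$ to the optimal threshold $1$.
- We give one short proof of RVFR Theorems 3 and 4 by standard sparse recovery arguments, so that all four theorems of that paper are proved here.

## 2 Related Work

**Exact recovery in Robust PCA.** The closest work is Xu et al. (2012), whose certificate argument is the only proof of RVFR Theorem 1 that we know. Maunu & Lerman (2019) compare guarantees against adversarial outliers and record the same constant for Outlier Pursuit. Zhang et al. (2015) tolerate more outliers under an additional assumption on them. Cherapanamjeri et al. (2017) and Lerman & Zhang (2026) analyze different estimators.

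Our second step has two precursors. Xu et al. use the condition that the row space of their candidate contains no nonzero vector supported on the outliers. McCoy & Tropp (2011, Section 3.1) show through subgradients that every minimizer has leverage scores at most $\lambda^2$, which would also give our second step. We use a rank-one perturbation instead. Our first step removes the need for the oracle problem and the certificate, and to our knowledge it is new.

**Robust AutoEncoders and feature purification.** RVFR modifies the Robust AutoEncoder of Zhou & Paffenroth (2017). The comparison between its latent penalty and the nuclear norm is due to the RVFR paper, and our third step is a shortened form of that comparison. For purification, we use the usual block null space argument (Stojnic et al., 2009), as the RVFR paper does. We replace its separate counting proof for the sparsity objective with the standard observation that uniform $\ell_1$ recovery implies $\ell_0$ recovery (Foucart & Rauhut, 2013, Section 4.1).

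## 3 Preliminaries

**Notation.** For a real matrix $A$, let $A_j$ be its $j$-th column, and let $\operatorname{col}(A)$ and $\operatorname{row}(A)$ be its column and row spaces. The norm $\|A\|_{2,1}$ is the sum of the Euclidean norms of the rows, so $\|A^T\|_{2,1}=\sum_j\|A_j\|_2$. The coordinate vectors are $e_j$. A thin SVD keeps only the positive singular values.

**Nuclear Norm.** The sum of the singular values, $\|A\|_*$, is a norm. We use three elementary properties.

- **(N1)** $\|\sum_i x_iy_i^T\|_*\le\sum_i\|x_i\|_2\|y_i\|_2$. This is the triangle inequality.
- **(N2)** $\|AQ\|_*\le\|A\|_*$ for every orthogonal projection $Q$. Indeed, take an SVD of $A$ and apply (N1) to $AQ=\sum_i\sigma_iu_i(Qv_i)^T$.
- **(N3)** $\|USV^T\|_*=\operatorname{tr}S$ if $U,V$ have orthonormal columns and $S$ is symmetric positive semidefinite. Indeed, diagonalizing $S$ gives an SVD.

**Incoherence.** For $L^*\in\mathbb R^{d\times n}$ of rank $r\ge1$ with thin SVD $U_*\Sigma_*V_*^T$, put

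$$\nu=\max_j\|V_*^Te_j\|_2=\max_{0\ne x\in\operatorname{row}(L^*)}\frac{\|x\|_\infty}{\|x\|_2}.\tag{1}$$

With poisoned fraction $\beta$, incoherence with parameter $\mu$ is the bound

$$\nu^2\le\frac{\mu r}{(1-\beta)n}.\tag{2}$$

## 4 The Recovery Problems of RVFR

### 4.1 Threat Model

The server observes $H=L^*+E^*\in\mathbb R^{d\times n}$, with one column per instance. The corruption $E^*$ vanishes outside an unknown set $\mathcal O$ of at most $\beta n$ columns, where $0<\beta<1$. On $\mathcal O$ it is arbitrary.

Following Xu et al. (2012), we take $L^*$ to vanish on $\mathcal O$. The RVFR paper does not spell out this convention, so Corollary 1 is also proved without it.

### 4.2 Training Objective

For $\lambda>0$, Robust PCA in the Outlier Pursuit form is

$$\min_{L,E}\ \|L\|_*+\lambda\|E^T\|_{2,1}\quad\text{s.t. } H=L+E.\tag{3}$$

A minimizer exists because the objective is continuous and coercive.

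RVFR Theorem 2 concerns an AutoEncoder with linear activations, no biases, latent dimension $r$ and orthonormal weights. With encoder $W\in\mathbb R^{r\times d}$ and decoder $D\in\mathbb R^{d\times r}$, its training problem is

$$\min_{L,E,W,D}\ \|WL\|_{2,1}+\lambda\|E^T\|_{2,1}\quad\text{s.t. } H=L+E,\quad L=DWL,\quad WW^T=D^TD=I_r.\tag{4}$$

### 4.3 Inference Objectives

A feature vector $h$ has one block $h_i$ per agent, and the server receives the blocks indexed by a set $\Omega$. Purification minimizes one of

$$F_0(x)=\big|\{i\in\Omega:h_i\ne x_i\}\big|,\qquad F_1(x)=\sum_{i\in\Omega}\|h_i-x_i\|_2\tag{5}$$

over the outputs $x$ of a trained AutoEncoder. This AutoEncoder may be non-linear, but its last layer is a linear map $W_{end}$. All its outputs therefore lie in the subspace $\mathcal R=\operatorname{col}(W_{end})$.

## 5 Theoretical Analysis

We begin with subspace recovery and then turn to individual feature vectors.

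**Theorem 1. (Exact subspace recovery)** In the model of Section 4.1, suppose that

$$\nu<\lambda<\frac1{\sqrt{\beta n}}.\tag{6}$$

**(a)** Every minimizer $(L,E)$ of Eq. 3 has $E_j=0$ for all $j\notin\mathcal O$, and $\operatorname{col}(L)=\operatorname{col}(L^*)$.

**(b)** Eq. 3 and Eq. 4 have the same minimum value and the same optimal pairs $(L,E)$. Every global minimizer of Eq. 4 has $\operatorname{row}(W)=\operatorname{col}(L^*)$.

Under Eq. 2, the interval in Eq. 6 is nonempty whenever $\frac{\beta}{1-\beta}<\frac1{\mu r}$.

The proof is in Appendix A.1. It compares two costs. Moving a unit of error on the clean columns from $E$ back into $L$ saves $\lambda$ and costs at most $\nu$. Moving a unit of a spurious direction from $L$ into $E$ saves $1$ and costs at most $\lambda\sqrt{\beta n}$. Under Eq. 6 either move would lower the objective, so neither is available at a minimizer.

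Part (a) also identifies the outliers: $E_j=0$ on clean columns, while $E_j=H_j-L_j\neq0$ whenever $H_j\notin\operatorname{col}(L^*)$.

**Corollary 1. (RVFR Theorems 1 and 2)** Suppose that Eq. 2 holds and $\frac{\beta}{1-\beta}\le\frac{9}{121\mu r}$. Then (a) and (b) hold for $\lambda=\frac{3}{7\sqrt{\beta n}}$, and more generally whenever $\frac9{112}<\lambda^2\beta n<1$. This is true whether or not $L^*$ vanishes on $\mathcal O$.

Appendix A.2 checks the constants.

**Remark 1. (Sharpness)** No method can guarantee recovery under the non-strict condition $\frac{\beta}{1-\beta}\le\frac1{\mu r}$. Moreover, there are data for which (a) holds exactly when $\lambda$ satisfies Eq. 6. The examples are in Appendix A.3.

The next statement covers both adversarial and missing features.

**Theorem 2. (Exact feature recovery)** In the setting of Section 4.3, let $l^*$ be a fixed point of the AutoEncoder that agrees with $h$ on at least $g$ blocks of $\Omega$. Suppose that

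$$\sum_{i\in S}\|v_i\|_2>\sum_{i\in\Omega\setminus S}\|v_i\|_2\quad\text{for all } v\in\mathcal R\setminus\{0\}\text{ and all } S\subseteq\Omega\text{ with }|S|=g.\tag{7}$$

Then, among the outputs of the AutoEncoder, $l^*$ is the unique minimizer of $F_1$ and the unique minimizer of $F_0$.

The proof is in Appendix A.4. It shows that any vector of $\mathcal R$ matching $h$ on $g$ blocks is the unique minimizer of $F_1$, so there is only one such vector.

**Remark 2. (Missing features)** Theorem 2 gives RVFR Theorem 3 directly. RVFR Theorem 4 is the case $g=|\Omega|$, where the hypotheses become $h_\Omega=l^*_\Omega$ and $v_\Omega\ne0$ for all $v\in\mathcal R\setminus\{0\}$.

## 6 Conclusions

Exact subspace recovery by Outlier Pursuit, and hence by the linear Robust AutoEncoder, follows from two direct comparisons of objective values. These comparisons also give the optimal constant in the tolerated fraction of poisoned instances. Like the original theorem, the result concerns global minimizers in the linear, noiseless model. It does not address the recovery of non-linear manifolds or the convergence of training.

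## References

Anonymous. RVFR: Robust vertical federated learning via feature subspace recovery. Manuscript under double-blind review, n.d. All RVFR theorem numbers refer to this version.

Yeshwanth Cherapanamjeri, Prateek Jain, and Praneeth Netrapalli. Thresholding based outlier robust PCA. In *Conference on Learning Theory*, 2017. arXiv:1702.05571.

Simon Foucart and Holger Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

Gilad Lerman and Teng Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

Tyler Maunu and Gilad Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275, 2019.

Michael McCoy and Joel A. Tropp. Two proposals for robust PCA using semidefinite programming. *Electronic Journal of Statistics*, 5:1123–1160, 2011. arXiv:1012.1086.

Mihailo Stojnic, Farzad Parvaresh, and Babak Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. *IEEE Transactions on Signal Processing*, 57(8):3075–3085, 2009.

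Huan Xu, Constantine Caramanis, and Sujay Sanghavi. Robust PCA via outlier pursuit. *IEEE Transactions on Information Theory*, 58(5):3047–3064, 2012. arXiv:1010.4237.

Hongyang Zhang, Zhouchen Lin, Chao Zhang, and Edward Y. Chang. Exact recoverability of robust PCA via outlier pursuit with tight recovery bounds. In *AAAI Conference on Artificial Intelligence*, 2015.

Chong Zhou and Randy C. Paffenroth. Anomaly detection with robust deep autoencoders. In *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pp. 665–674, 2017.

## A Appendix

### A.1 Proof of Theorem 1

*Proof.* Let $(L,E)$ be any minimizer of Eq. 3.

**Step 1 (Restoring the clean instances).** Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto

$$\mathcal T=\operatorname{row}(L^*)\oplus\operatorname{span}\{e_j:j\in\mathcal O\}.$$

The two summands are orthogonal because $L^*$ vanishes on $\mathcal O$. For $j\notin\mathcal O$ we therefore have $Qe_j=V_*V_*^Te_j$, so $\|Qe_j\|_2\le\nu$.

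Let $\Delta=\sum_{j\notin\mathcal O}E_je_j^T$ be the part of $E$ on the clean columns, and put $s=\sum_{j\notin\mathcal O}\|E_j\|_2$. The matrix $L+\Delta$ agrees with $L^*$ outside $\mathcal O$, so its rows lie in $\mathcal T$. Hence

$$L+\Delta=(L+\Delta)Q=LQ+\sum_{j\notin\mathcal O}E_j(Qe_j)^T.$$

By (N1) and (N2),

$$\|L+\Delta\|_*\le\|L\|_*+\nu s.$$

Passing to the feasible pair $(L+\Delta,E-\Delta)$ thus raises the first term of Eq. 3 by at most $\nu s$, and it lowers the second by exactly $\lambda s$. Since $\nu<\lambda$, minimality forces $s=0$. So $L$ agrees with $L^*$ outside $\mathcal O$, and $\operatorname{col}(L)\supseteq\operatorname{col}(L^*)$.

**Step 2 (Shrinking a spurious direction).** Suppose the inclusion is strict. Choose a nonzero $u\in\operatorname{col}(L)$ orthogonal to $\operatorname{col}(L^*)$. Then $z=L^Tu$ is nonzero, and by Step 1 it is supported on $\mathcal O$. Scale $u$ so that $\|z\|_2=1$. Cauchy–Schwarz gives $\|z\|_1\le\sqrt{\beta n}$.

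Take a thin SVD $L=U\Sigma V^T$, and let $t>0$ be the smallest diagonal entry of $\Sigma$. Since $z\in\operatorname{row}(L)$, we have $z=Va$ for a unit vector $a$. Put $\Gamma=t(Ua)z^T$. The matrix $\Sigma-taa^T$ is positive semidefinite, so (N3) gives

$$\|L-\Gamma\|_*=\|U(\Sigma-taa^T)V^T\|_*=\|L\|_*-t.$$

Passing to the feasible pair $(L-\Gamma,E+\Gamma)$ thus lowers the first term of Eq. 3 by $t$. It raises the second by at most

$$\lambda\|\Gamma^T\|_{2,1}=\lambda t\|z\|_1\le\lambda t\sqrt{\beta n}<t.$$

This contradicts minimality and proves (a).

**Step 3 (Passing to the AutoEncoder).** At any feasible point of Eq. 4, the columns of $D$ are unit vectors. Applying (N1) to the product $L=D(WL)$ gives

$$\|L\|_*\le\|WL\|_{2,1}.$$

So the objective of Eq. 4 is at least that of Eq. 3 at the same pair $(L,E)$. Conversely, every minimizer of Eq. 3 has $\operatorname{rank}L=r$ by (a). Its thin SVD supplies feasible weights $W=U^T$ and $D=U$, for which $\|WL\|_{2,1}=\|\Sigma V^T\|_{2,1}=\|L\|_*$. The two problems therefore have the same minimum and the same optimal pairs.

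Finally, consider any minimizer of Eq. 4. Each $x\in\operatorname{col}(L)=\operatorname{col}(L^*)$ satisfies $\|x\|_2=\|DWx\|_2=\|Wx\|_2$. Since the rows of $W$ are orthonormal, this means $x\in\operatorname{row}(W)$. Both spaces have dimension $r$, so they are equal. This proves (b).

The last sentence of the theorem holds because Eq. 2 gives $\nu^2\beta n\le\mu r\beta/(1-\beta)$. □

### A.2 Proof of Corollary 1

*Proof.* The hypotheses give

$$\nu^2\beta n\le\tfrac9{121}<\tfrac9{112}<\lambda^2\beta n<1,$$

and the choice $\lambda=3/(7\sqrt{\beta n})$ is admissible because it has $\lambda^2\beta n=9/49$. If $L^*$ vanishes on $\mathcal O$, Theorem 1 applies.

Otherwise, let $L'$ be $L^*$ with the columns in $\mathcal O$ set to zero. For $x\in\operatorname{row}(L^*)$, let $x'$ be $x$ with the coordinates in $\mathcal O$ set to zero. By Eq. 1,

$$\|x'\|_2^2\ge(1-\nu^2\beta n)\|x\|_2^2\ge\tfrac{112}{121}\|x\|_2^2,\qquad\|x'\|_\infty\le\nu\|x\|_2.$$

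Thus $x\mapsto x'$ maps $\operatorname{row}(L^*)$ bijectively onto $\operatorname{row}(L')$. So $L'$ has rank $r$, and $\operatorname{col}(L')=\operatorname{col}(L^*)$. The same bounds show that the quantity $\nu'$ defined by Eq. 1 for $L'$ satisfies

$$\nu'^2\beta n\le\tfrac{121}{112}\cdot\tfrac9{121}=\tfrac9{112}<\lambda^2\beta n.$$

Now apply Theorem 1 to $H=L'+(H-L')$. □

### A.3 Examples for Remark 1

Let $u_1,\dots,u_{r+1}$ be orthonormal. Let the columns of $H$ be $m$ clean copies of each of $u_1,\dots,u_r$ and $k=\beta n$ poisoned copies of $u_{r+1}$. Then $\nu=1/\sqrt m$ and $\mu=1$.

If $m=k$, then $\frac\beta{1-\beta}=\frac1{\mu r}$. Any of the $r+1$ groups could be the poisoned one, so $H$ does not determine the subspace. This obstruction is due to Xu et al. (2012); see Maunu & Lerman (2019, Example 1).

Now let $m>k$. Write $H=\sum_i\sqrt{m_i}\,u_iw_i^T$, where $m_i$ is the size of group $i$ and $w_i$ is its indicator vector scaled to unit length. The matrix

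$$Y=\sum_i\min(1,\lambda\sqrt{m_i})\,u_iw_i^T$$

has operator norm at most $1$ and column norms at most $\lambda$. Every feasible pair of Eq. 3 therefore has objective at least

$$\langle Y,L\rangle+\langle Y,E\rangle=\langle Y,H\rangle=\sum_i\min(\sqrt{m_i},\lambda m_i).$$

This bound is attained by $L=0$ when $\lambda\le\nu$, and by $L=H$ when $\lambda\ge1/\sqrt{\beta n}$. In both cases the minimizer has the wrong column space.

### A.4 Proof of Theorem 2

*Proof.* Suppose $x\in\mathcal R$ agrees with $h$ on a set $S\subseteq\Omega$ of $g$ blocks. For any other $y\in\mathcal R$, put $v=x-y$. The triangle inequality and Eq. 7 give

$$F_1(y)-F_1(x)\ge\sum_{i\in S}\|v_i\|_2-\sum_{i\in\Omega\setminus S}\|v_i\|_2>0.$$

So any such $x$ is the unique minimizer of $F_1$ on $\mathcal R$. This applies to $l^*$, which is itself an output of the AutoEncoder.

If an output $x$ has $F_0(x)\le F_0(l^*)$, then it too agrees with $h$ on at least $g$ blocks. It is therefore also the unique minimizer of $F_1$ on $\mathcal R$, and so $x=l^*$. □
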